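# HOW MANY HORIZONS DETERMINE A LOGISTIC LOCAL UPDATE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much of a local training run must be observed before the rest is determined? For quadratic losses, the Hessian spectra answer this question. We answer it for logistic and softmax regression, trained by full-batch gradient descent with step size at most $3/2$ times the inverse smoothness. Let $D$ bound the distance each run travels, and let $B\ge1$ bound a fixed multiple of $D$ times the feature radius. We prove that the $n$th difference of the trajectory at step $t$ has norm at most $D(CBn/t)^n$, with no further dependence on dimension or conditioning. Consequently, $O(B\log L\log(1/\tau))$ preselected horizons determine all $L$ averaged endpoints of a grouping within $\tau D$. For fixed $B$ and large $L$, noiseless logs of the first $L^{1-c/B}$ horizons determine horizon $L$ to inverse-polynomial accuracy. For $B$ above an absolute constant and $\tau\le L^{-14}$, two groupings of one weighted logistic dataset show that the first count is optimal whenever it is below $\sqrt L$, and that the exponent $c/B$ has the right order. The same estimate lets us skip most of the run. The $L$th centralized iterate can be computed within $\tau D$, from any partition, with $B\operatorname{polylog}(L/\tau)$ exact gradient and Hessian evaluations.

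## 1 INTRODUCTION

Federated averaging runs several gradient steps on each part of a dataset and averages the endpoints (McMahan et al., 2017). The outcome depends on how the data were divided. Anonymous (2027) asks which observations identify that outcome, and answers for quadratic losses: if the Hessians have $q$ distinct eigenvalues in total, the first $q$ horizons fix every later endpoint from the same input. We study this question for the standard convex classification losses.

The quadratic argument uses a constant Hessian, so that each trajectory is a sum of geometric sequences. A logistic Hessian changes along the run, and its values need not commute. Expanding at the input does not repair this. The remainder bound of Anonymous (2027) grows with the cube of the horizon, and in their logistic stress test the leading term has relative error above two after twenty steps.

We show that a weaker structure survives. Near step $t$, the trajectory behaves like an analytic function of time with radius proportional to $t/B$. Here $B$ is the distance travelled, measured in units of the inverse feature radius. The property passes to averages over any number of groups. It also has a converse: every bounded analytic function on a sector of angle proportional to $1/B$ describes the discrepancy between two groupings of one logistic dataset, after a polynomial rescaling and subject to agreement at the first step.

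All results concern full-batch gradient descent under the conditions of Section 2. Errors are relative to the travel bound $D$. Our contributions are:

1. A bound on time differences of every order, for a class of convex losses containing logistic and softmax regression, and a same-data converse for large $B$.
2. Upper and lower bounds on the logs needed. Freely placed horizons number $\Theta(B\log L\log(1/\tau))$, as long as this is below $\sqrt L$. A noiseless initial segment needs length $L^{1-\Theta(1/B)}$ at inverse-polynomial accuracy. The lower bounds require large $B$ and $\tau\le L^{-14}$.
3. An algorithm that computes $L$ unsplit steps with $B\operatorname{polylog}(L/\tau)$ gradients and Hessians, in exact arithmetic. Its output does not depend on the partition.

**Relation to closest work.** Charles & Konečný (2021) describe the quadratic update map. Charles & Rush (2022) obtain formulas for generalized linear models with orthogonal features. The identification question, and the device of re-pairing a fixed pool of losses, come from Anonymous (2027).

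Our loss class extends the third-derivative condition of Bach (2010) to all orders. That condition allows minimization at a cost governed by $B$ (Karimireddy et al., 2018; Carmon et al., 2020), but those methods do not recover a specified iterate. Parallel-in-time methods shorten the sequential depth of a run while still evaluating every step (Gonzalez et al., 2025; Araújo et al., 2026).

Our main estimate follows the strategy used for time analyticity of parabolic equations, namely maximal regularity combined with time dilation (Angenent, 1990). Blunck (2001) develops the linear discrete theory. We supply an exact substitute for dilation on the integers that also respects nonlinear terms. The extrapolation step is a form of numerical analytic continuation (Demanet & Townsend, 2019; Trefethen, 2020). The algorithm combines geometric meshes (Schötzau & Schwab, 2000), Picard–Duhamel iteration (Hochbruck & Ostermann, 2010; Bizzi et al., 2026) and polynomial collocation. Lee et al. (2018) analyze collocation on time intervals limited by a Lipschitz constant. Our intervals grow with the elapsed time.

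## 2 Regular losses and bounded travel

A finite weighted pool of losses is partitioned into children with masses $p_k$ and mean losses $F_k$ on $\mathbb R^d$. Write $\bar F=\sum_kp_kF_k$ and $G_F(w)=w-\eta\nabla F(w)$. The partitioned and unsplit maps at horizon $t$ are

$$P_t(w)=\sum_kp_kG_{F_k}^t(w),\qquad U_t(w)=G_{\bar F}^t(w).$$

Throughout, $c,C>0$ are absolute constants that may change between occurrences.

Call an infinitely differentiable convex function **$R$-regular** if, for all $w$, all $k\ge1$ and all vectors,

$$|\nabla^{k+2}F(w)[u,v,h_1,\dots,h_k]|\le k!\,R^k\,\|u\|_w\|v\|_w\prod_i\|h_i\|,\qquad \|u\|_w^2=u^\top\nabla^2F(w)u. \tag{1}$$

**Lemma 1 (Examples).** *Convex quadratics are $R$-regular for every $R\ge0$. Nonnegative combinations of $R$-regular losses are $R$-regular. If $\|a_i-a_j\|\le\rho$ for all $i,j$, then $\log\sum_j\exp(a_j^\top w+b_j)$ is $11\rho$-regular.*

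With features of norm at most $\rho$, logistic regression therefore has $R=11\rho$ and softmax regression has $R=11\sqrt2\rho$. Both allow ridge penalties.

Fix an input $w_0$, a horizon $L\ge2$, and numbers $R,D$ and $B\ge\max\{1,RD\}$. A loss is **admissible** if it is $R$-regular and

$$\eta\nabla^2F\preceq\tfrac32I,\qquad \|G_F^t(w_0)-w_0\|\le D\quad(t\le L). \tag{2}$$

A partition is admissible if every child is.

If a minimizer lies within $D/2$ of $w_0$, the travel bound holds at every horizon, however ill-conditioned the loss. For a fixed separable logistic dataset it holds with $D=O(\log L)$ (Appendix A.2).

**Table 1:** What three kinds of information determine, within $\tau D$, for admissible losses.

| Information | Sufficient amount | What is determined |
|---|---|---|
| Preselected horizons | $O(B\log L\log(1/\tau))$ | $P_1,\dots,P_L$ at $w_0$ (Theorem 3) |
| Earliest horizons, noiseless | $L^{1-c/B}$, for fixed $B$, large $L$ and $\tau=1/\operatorname{poly}(L)$ | $P_L(w_0)$ (Theorem 4) |
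| Aggregated gradients and Hessians | $B\operatorname{polylog}(L/\tau)$ | $U_L(w_0)$ (Theorem 5) |

## 3 What replaces the spectrum

Let $\Delta y_t=y_t-y_{t-1}$.

**Theorem 1 (Differences of every order).** *For an admissible loss, $w_t=G_F^t(w_0)$ satisfies*

$$\|\Delta^nw_t\|\le D\left(\frac{\Lambda n}{t}\right)^n\qquad(1\le n\le t\le L), \tag{3}$$

*where $\Lambda=CB$. The same bound holds for $P_t(w_0)$ under any admissible partition.*

This is the discrete form of Cauchy's estimate on a disk of radius proportional to $t/B$.

The proof uses the operators $(T_nx)_t=\binom tn\Delta^nx_t$. They play the role of $t^nx^{(n)}(t)/n!$, the Taylor coefficients of a time dilation. They satisfy an exact product rule, and they turn a gradient recursion into a triangular system of recursions of the same kind. One contraction argument then controls all orders together (Appendix A).

**Convexity and smoothness are not enough.** Take $\eta=1$, input zero in $\mathbb R^2$, and the four losses

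$$Q=-x/L,\qquad 0,\qquad \rho_\pm=\tfrac1{2L}\left(x\mp y-\tfrac12\right)_+^2.$$

Compare the children $\{Q+\rho_+,\ \rho_-\}$ with $\{Q+\rho_-,\ \rho_+\}$. The losses $\rho_\pm$ are inactive through horizon $L/2$, so the endpoints agree until then. Afterwards, in the child $Q+\rho_+$, the quantity $u=x-y-\frac12$ obeys $u_{t+1}=u_t+(1-2u_t)/L$, and $y_{t+1}=y_t+u_t/L$. The separation at horizon $L$ tends to $1/(4e)$, while the travel stays bounded.

## 4 Which discrepancies a regrouping can produce

In this example, $Q$ acts as a clock and $\rho_\pm$ responds when the clock passes a threshold. A logistic loss responds gradually, so it reveals itself early. Combining many clocks and thresholds cancels that early response about as well as Theorem 1 permits.

**Theorem 2 (Same-data realization).** *There are absolute constants $C_0,B_0$ with the following property. Let $B_0\le B\le L$. Let $f$ be holomorphic and bounded by one on $\{|\arg z|<C_0/B\}$, real on the positive axis, with $f(1)=0$. Then there are a finite weighted logistic dataset in $\mathbb R^3$, a step size, an input and two partitions such that*

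$$P_t^1(w_0)-P_t^0(w_0)=L^{-11}\,\frac{f(t)}{t+1}\,e_2\qquad(1\le t\le L). \tag{4}$$

*The features have norm at most two. Each partition has at most $4L$ children and is admissible with $R=22$ and $D=B/22$.*

The condition $f(1)=0$ is necessary, because all partitions of a pool agree after one step. The identity (4) is exact. Choosing the zeros of $f$ therefore produces two groupings with identical logs at any prescribed horizons. Appendix B gives the construction.

## 5 When some horizons determine the others

A log of horizon $t$ records $P_t(w_0)$ with error at most $\varepsilon D$, where $0\le\varepsilon\le1$. Our predictors are linear in the logged displacements. Their coefficients depend on the data only through $B$. Our lower bounds apply to every predictor, even one given the whole pool.

### 5.1 Horizons chosen in advance

**Theorem 3 (Number of horizons).** *Let $0<\tau\le1/2$ and $n=\lceil\log(1/\tau)\rceil$. There is a set of at most $CB\log L\log(1/\tau)$ horizons whose logs determine $P_t(w_0)$ within $(\tau+2n\varepsilon)D$, for all $t\le L$ and all admissible partitions.*

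*Conversely, suppose $B_0\le B\le L$ and $\tau\le L^{-14}$. Any fixed set of horizons whose noiseless logs guarantee error at most $\tau D$ at all $t\le L$, for all admissible logistic partitions, has size at least*

$$c\min\{\sqrt L,\ B\log L\log(1/\tau)\}.$$

For a single child, the theorem says that the whole training path lies within $\tau D$ of the affine span of $w_0$ and these checkpoints.

### 5.2 Only the earliest horizons

Let $\mathcal E_r$ be the smallest worst-case error, divided by $D$, with which horizons $1,\dots,r$ predict $P_L(w_0)$ over admissible partitions.

**Theorem 4 (Reach of early logs).** *Let $L\ge2r$ and $m=\min\{r,\log(1/\varepsilon)\}$. Then*

$$\mathcal E_r\le C\exp\!\left[-m(r/L)^{CB}\right].$$

*If $B_0\le B\le L$, two partitions of one logistic pool give*

$$\mathcal E_r\ge L^{-13}\exp\!\left[-m(r/L)^{cB}\right].$$

Fix $B\ge B_0$ and $a\ge14$. For large $L$, the noiseless depth $r_\star$ needed for error $L^{-a}$ thus satisfies

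$$L^{1-C/B}\le r_\star\le L^{1-c/B}.$$

For quadratics with $\eta\nabla^2F\preceq I$, approximation of monomials gives depth $O(\sqrt{L\log L})$ (Newman & Rivlin, 1976). For general smooth convex losses, Section 3 shows that depth $L/2$ can fail. Logistic regression lies strictly between these cases.

Extrapolating gradient iterates is known to accelerate convergence asymptotically, near an optimum (Scieur et al., 2016). Luner & Grimmer (2024) study its worst case on smooth convex losses. For regular losses we obtain a global improvement of the $1/r$ exponent.

**Corollary 1 (Acceleration after training).** *Suppose $F$ is admissible and has a minimizer within $D/2$ of $w_0$. An affine combination $\hat w$ of the exact iterates $w_0,\dots,w_r$, with coefficients depending only on $r$ and $B$, satisfies*

$$F(\hat w)-\min F\le \frac{CD^2}{\eta\,r^{1+c/B}}.$$

## 6 Computing the unsplit update from any partition

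A server can obtain $\nabla\bar F$ and $\nabla^2\bar F$ at common points by mass averaging. Any procedure that uses only these values has the same output for all partitions. Synchronizing every step is one such procedure, but it takes $L$ rounds.

**Theorem 5 (Skipping the run).** *Suppose $\bar F$ is admissible. Let $0<\tau\le1/2$ and $\ell=\log(L/\tau)$. A deterministic algorithm, given $w_0,\eta,R,L,\tau$, returns a point within $\tau D$ of $U_L(w_0)$. It evaluates $O(B\ell^3)$ Hessians and $O(B\ell^6)$ gradients of $\bar F$ in $O(B\ell^4)$ rounds, and uses $B\operatorname{poly}(d,\ell)$ further exact arithmetic operations.*

The algorithm does not need to know $D$, and the individual children need not satisfy (2).

It divides the run into blocks over which the Hessian changes by a small relative amount. Within a block, the linear part is solved by matrix powers. By Theorem 1, the nonlinear part is determined by a few time points, and a fixed-point iteration finds its values there (Appendix D).

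## 7 Discussion and conclusion

For regular losses, the distance travelled in feature units controls how much information a local run contains. The placement of logs matters greatly. At fixed large $B$ and sufficiently small inverse-polynomial tolerance, polylogarithmically many well-placed horizons suffice, whereas an initial segment must have length close to $L$ in exponent.

The constants and logarithmic powers are large, and we make no claim about practical speed. Extrapolation from early logs is very sensitive to noise, as Theorem 4 quantifies. The lower bounds use unequal example weights and lose a polynomial factor in amplitude, so they do not settle constant tolerances. Stochastic gradients and trained hidden layers are not covered. The sharp constant in the exponent $\Theta(1/B)$ remains open.

## A Proof of the difference bound

Replacing $F$ by $\eta F$ preserves (1), so we take $\eta=1$ unless stated otherwise.

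### A.1 Proof of Lemma 1

Quadratics have no higher derivatives, and the claim about sums follows from Cauchy–Schwarz.

Let $\pi_j(w)$ be the softmax probabilities. The Hessian of the last example is

$$\sum_{i<j}\pi_i\pi_j\,(a_i-a_j)(a_i-a_j)^\top.$$

For complex $z$ with $\|z\|\le1/(4\rho)$, the ratio

$$\frac{\pi_i(w)}{\pi_i(w+z)}=\sum_j\pi_j(w)e^{(a_j-a_i)^\top z}$$

lies within $e^{1/4}-1$ of one. Hence $|\pi_i\pi_j(w+z)|\le2\pi_i\pi_j(w)$.

For unit vectors $h_1,\dots,h_k$, Cauchy's estimate on a polydisk of radius $1/(4\rho k)$ gives

$$|\nabla^k(\pi_i\pi_j)[h_1,\dots,h_k]|\le2(4\rho k)^k\pi_i\pi_j\le k!\,(11\rho)^k\pi_i\pi_j,$$

using $k^k\le e^{k-1}k!$. Cauchy–Schwarz over the pairs proves (1). □

### A.2 The speed at step $t$

**Lemma 2.** *If a convex $F$ satisfies (2), then $\|\nabla F(w_{t-1})\|\le5D/t$ for $1\le t\le L$.*

*Proof.* Write $g_j=\nabla F(w_j)$. The map $G_F$ is nonexpansive, so $\|g_j\|$ is nonincreasing. Smoothness gives $F(w_j)-F(w_{j+1})\ge\|g_j\|^2/4$. For any $z$, convexity gives

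$$\|w_{j+1}-z\|^2\le\|w_j-z\|^2-2\big(F(w_j)-F(z)\big)+\|g_j\|^2. \tag{5}$$

Sum over $j<t$ with $z=w_t$. Since $F(w_0)-F(w_t)\le\|g_0\|D\le D^2$,

$$\frac{t(t+1)}4\|g_{t-1}\|^2\le2\sum_{j<t}\big(F(w_j)-F(w_t)\big)\le5D^2.\qquad\square$$

For $F\ge0$, summing (5) also gives $\|w_t-z\|^2\le\|w_0-z\|^2+2tF(z)+4F(w_0)$. On fixed separable logistic data, some $z$ of norm $O(\log L)$ has $F(z)\le1/L$. This proves the travel estimate stated in Section 2.

### A.3 One time window

**Lemma 3.** *Let $F$ be $R$-regular with $\nabla^2F\preceq\frac32I$. Put $g=\nabla F(w)$ and $x_t=G_F^t(w)-w$. If $RM\|g\|\le1/720$, then*

$$\binom Mn\|\Delta^nx_M\|\le36\cdot8^nM\|g\|\qquad(1\le n\le M).$$

*Proof.* Let $H=\nabla^2F(w)$, $A=H+I/M$ and $\|u\|_A^2=u^\top Au$. For sequences indexed by $0,\dots,M$, define

$$\|x\|_{\mathsf X}=\max\Big\{\max_t\|x_t\|,\ \Big(\sum_t\|x_t\|_A^2\Big)^{1/2}\Big\},\qquad \|f\|_{\mathsf Y}=\Big(\sum_t\|f_t\|_{A^{-1}}^2\Big)^{1/2}.$$

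Let $x=\mathcal Vf$ denote the solution of $x_0=0$, $x_{t+1}=(I-H)x_t+f_t$.

*Step 1: the linear estimate.* Each eigenvalue $h\in[0,3/2]$ satisfies

$$(h+1/M)\sum_{j<M}|1-h|^j\le(h+1/M)\min\{M,3/h\}\le4.$$

In each eigendirection, apply Young's convolution inequality to the sum in $\|\cdot\|_{\mathsf X}$ and Cauchy–Schwarz to the maximum. This gives $\|\mathcal Vf\|_{\mathsf X}\le4\|f\|_{\mathsf Y}$. Also $\|Hx\|_{\mathsf Y}\le\|x\|_{\mathsf X}$.

*Step 2: all orders.* Put $(T_nx)_t=\binom tn\Delta^nx_t$, with value zero for $t<n$, and put $T_{-1}=0$. If $v_t=x_{t+1}-x_t$, Pascal's rule gives

$$(T_nx)_{t+1}-(T_nx)_t=(T_nv)_t+(T_{n-1}v)_t.$$

This also holds at $t=n-1$, where both sides equal $\Delta^nx_n$. For $x=\mathcal Vf$ we have $v=f-Hx$, and therefore

$$T_nx=\mathcal V\big(T_nf+T_{n-1}f-HT_{n-1}x\big).$$

Define the norms $[x]_{\mathsf X}=\sum_{n=0}^M8^{-n}\|T_nx\|_{\mathsf X}$ and $[f]_{\mathsf Y}=\sum_{n=0}^M8^{-n}\|T_nf\|_{\mathsf Y}$. Step 1 yields $[x]_{\mathsf X}\le\frac92[f]_{\mathsf Y}+\frac12[x]_{\mathsf X}$, so

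$$[\mathcal Vf]_{\mathsf X}\le9[f]_{\mathsf Y}. \tag{6}$$

*Step 3: the nonlinear part.* Put $N(x)=\nabla F(w+x)-g-Hx$. By (1) and the Hessian bound, its Taylor series converges to it when $R\|x\|<1$. Thus $N(x)=\sum_{k\ge1}N_k(x,\dots,x)$, where the $(k+1)$-linear maps satisfy

$$\|N_k(v,h_1,\dots,h_k)\|_{A^{-1}}\le\frac{R^k}{k+1}\|v\|_A\prod_i\|h_i\|.$$

The discrete Leibniz rule and the identity $\binom tn\binom nj=\binom tj\binom{t-j}{n-j}$ give

$$T_n(x\otimes y)_t=\sum_{j=0}^n(T_jx)_t\otimes(T_{n-j}y)_{t-j}.$$

Iterate this rule over the $k+1$ arguments. Bound the first factor in $\ell^2$ with norm $\|\cdot\|_A$, and the other factors by their Euclidean maxima. The shifts do not increase those maxima, so

$$[N_k(x^0,\dots,x^k)]_{\mathsf Y}\le\frac{R^k}{k+1}\prod_i[x^i]_{\mathsf X}.$$

On the ball $[x]_{\mathsf X}\le36M\|g\|$ we have $R[x]_{\mathsf X}\le1/20$. There $N$ has Lipschitz constant at most $\sum_{k\ge1}20^{-k}=1/19$.

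*Step 4: contraction.* The constant sequence $g$ has $[g]_{\mathsf Y}\le2M\|g\|$. By (6), the map $x\mapsto\mathcal V(-g-N(x))$ sends the ball into itself and contracts by $9/19$. Its fixed point satisfies the gradient recursion, so it is the trajectory. The claim follows from $8^{-n}\|(T_nx)_M\|\le[x]_{\mathsf X}$. □

### A.4 Proof of Theorem 1

Take $\Lambda=115200B$ and $M=\lfloor t/(7200B)\rfloor$.

If $n>M$, then $\Lambda n/t\ge2$, and the trivial bound $2^nD$ suffices.

Otherwise $t/(14400B)\le M\le t/2$. Lemma 2 gives $\|\nabla F(w_{t-M})\|\le10D/t$, so Lemma 3 applies at $w_{t-M}$. Using $\binom Mn\ge(M/n)^n$,

$$\|\Delta^nw_t\|\le\frac{360MD}t\Big(\frac{8n}M\Big)^n\le D\Big(\frac{\Lambda n}t\Big)^n.$$

Averaging over children proves the statement for partitions. □

## B Proof of the realization theorem

We first use squared and shifted logistic losses in two dimensions. Appendix B.4 converts them to ordinary logistic examples. Put $X=B/44$ and $\sigma(z)=1/(1+e^{-z})$. We take $B_0$ large, so that $2\le X\le L$.

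### B.1 A block of four losses

For $h>0$, $b\in\mathbb R$ and $0<\alpha\le1/(4L)$, use the losses

$$Q=\tfrac12(1-e^{-h})x^2,\qquad 0,\qquad \rho_\pm=\alpha\log(1+e^{x\mp y-b}).$$

Partition 1 has equal-mass children $Q+\rho_+$ and $0+\rho_-$. Partition 0 exchanges $\rho_+$ and $\rho_-$. From the input $(X,0)$, the child $Q+\rho_+$ follows

$$x_{t+1}=e^{-h}x_t-\alpha\sigma(x_t-y_t-b),\qquad y_{t+1}=y_t+\alpha\sigma(x_t-y_t-b). \tag{7}$$

Write $y_t^h$ for its second coordinate. The child $0+\rho_+$ is the case $h=0$.

Exchanging $\rho_\pm$ reflects $y$ and preserves $x$. Hence $P_t^1-P_t^0=(y_t^h-y_t^0)e_2$, which vanishes at $t=1$. Define the block's response $v\in\mathbb R^{L-1}$ by

$$v_t=(y^h_{t+1}-y^0_{t+1})-(y^h_t-y^0_t)\qquad(1\le t<L).$$

Let $\mathcal C$ be the convex hull of all vectors $\pm v$. Each point of $\mathcal C$ is the response of one pool: take a weighted disjoint union of blocks, and swap the two partitions within a block to change its sign.

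Since $f(1)=0$, it suffices to realize $L^{-11}\varphi$ at $t=1,\dots,L-1$, where

$$\varphi(z)=\frac{f(z+1)}{z+2}-\frac{f(z)}{z+1}.$$

We compare support functions. Fix $\lambda\in\mathbb R^{L-1}$ with $\|\lambda\|_1=1$, and put

$$\Sigma=\sup_{v\in\mathcal C}\langle\lambda,v\rangle,\qquad \Sigma'=\Sigma+2^{-L^2}.$$

We have $|\sigma(z)|\le1$ for $|\operatorname{Im}z|\le\pi/2$. For complex $|\alpha|\le1/(2L)$, induction in (7) therefore gives $|x_t-Xe^{-ht}|\le t|\alpha|$ and $|y_t|\le t|\alpha|$. So $\langle\lambda,v\rangle$ is holomorphic in $\alpha$ and bounded by one on this disk. Its Taylor polynomial of degree $L^2$ is then bounded by $\Sigma'$ on $[0,1/(4L)]$.

Markov's inequality bounds the derivative of a degree-$m$ polynomial on an interval of length $a$ by $2m^2/a$ times its maximum. At $\alpha=0$ it gives

$$\Big|\sum_t\lambda_t\big[\sigma(Xe^{-ht}-b)-\sigma(X-b)\big]\Big|\le8L^5\Sigma'\qquad(h>0,\ b\in\mathbb R). \tag{8}$$

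### B.2 From sigmoids to powers of the horizon

For an integer $k\ge1$, let

$$q(u)=\left(\frac{\sin(2\pi k(u-\frac12))}{2\pi k(u-\frac12)}\right)^2.$$

Then $q(0)=q(1)=0$ and $\int_{\mathbb R}q=1/(2k)$.

Integrate $q(z/X)/(1-e^{z-x})$ around the strip $|\operatorname{Im}z|\le\pi$. For real $x$, its only pole is at $z=x$. We obtain

$$q(x/X)=\int_{\mathbb R}\sigma(x-b)\mu(b)\,db,\qquad \mu(b)=\frac1\pi\operatorname{Im}q\Big(\frac{b+i\pi}X\Big).$$

The bound $|\sin z|\le e^{|\operatorname{Im}z|}$ gives $\|\mu\|_1\le X^2e^{4\pi^2k/X}$. Integrating (8) against $\mu$, and using $q(1)=0$, yields

$$\Big|\sum_t\lambda_tq(e^{-ht})\Big|\le8L^5X^2e^{4\pi^2k/X}\,\Sigma'. \tag{9}$$

Next we integrate over clock rates. For $s=\frac12+i\omega$,

$$\int_0^\infty q(e^{-ht})h^{s-1}dh=t^{-s}J,\qquad J=\int_0^1q(u)\chi(u)\,du,\qquad \chi(u)=\frac{(\log(1/u))^{s-1}}u.$$

We claim that $|J|\ge1/k$ when $k=\lceil C_1(1+|\omega|)\rceil$ and $C_1$ is large. There are three ranges:

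- On $[\frac14,\frac34]$, the function $\chi$ is bounded and has derivative $O(1+|\omega|)$. So $|\chi(u)-\chi(\frac12)|\le C\sqrt{(1+|\omega|)|u-\frac12|}$. Also $\int q(u)|u-\frac12|^{1/2}du\le Ck^{-3/2}$.
- On $[0,\frac14]$, we have $q(u)\le C\min\{k^{-2},u^2\}\le Ck^{-3/2}u^{1/2}$.
- On $[\frac34,1]$, we have $q\le Ck^{-2}$, and $|\chi|$ is integrable.

The mass of $q$ outside $[\frac14,\frac34]$ is $O(k^{-2})$. Together these give

$$|2kJ-\chi(\tfrac12)|\le C\sqrt{(1+|\omega|)/k}.$$

Since $|\chi(\frac12)|=2/\sqrt{\log2}>2.4$, the claim follows.

Use (9) for $h\le L^2$, and $q(e^{-ht})\le4e^{-h}$ for $h>L^2$. With $k\le Xe^{k/X}$ and $X\le L$, we find an absolute $C_2$ such that

$$\Big|\sum_t\lambda_tt^{-1/2-i\omega}\Big|\le CL^9e^{C_2|\omega|/X}\,\Sigma'. \tag{10}$$

### B.3 From powers to analytic functions

Set $C_0=88C_2$. The sector then has half-angle $\theta=2C_2/X$, which is at most $\pi/8$ for large $B_0$. On the sector, $|\varphi(z)|\le2/|z+1|$.

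Rotating the ray of integration shows that the Mellin transform $\hat\varphi(s)=\int_0^\infty\varphi(z)z^{s-1}dz$ satisfies $|\hat\varphi(\frac12+i\omega)|\le Ce^{-\theta|\omega|}$. Mellin inversion and (10) give

$$\Theta:=\sup_f\Big|\sum_t\lambda_t\varphi(t)\Big|\le CL^{10}\big(\Sigma+2^{-L^2}\big), \tag{11}$$

where the supremum runs over all $f$ allowed in the theorem.

To absorb the last term, put $\lambda_L=0$. Some $j\in\{2,\dots,L\}$ has $|\lambda_{j-1}-\lambda_j|\ge L^{-2}$. The choice

$$f(z)=\prod_{1\le t\le L,\ t\ne j}\frac{z-t}{z+t}$$

gives $\Theta\ge L^{-2}|f(j)|/(j+1)\ge(2L)^{-L-2}$.

For $L\ge B_0$, inequality (11) now implies $\Sigma\ge2L^{-11}\Theta>0$ for every $\lambda$. By separation, $2L^{-11}\varphi$ belongs to the closure of $\mathcal C$, and zero is interior to $\mathcal C$. Their midpoint $L^{-11}\varphi$ is therefore interior to $\mathcal C$.

Steinitz's theorem states that an interior point of a convex hull in $\mathbb R^m$ is interior to the hull of at most $2m$ of the generating points. Fix such a collection of at most $2(L-1)$ signed blocks.

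### B.4 Using only logistic examples

Take a large step size $\eta$, common to these blocks, and the input $(X,0,\eta)$. An example with feature vector $a$ has loss $\log(1+e^{a^\top w})$. Make the following replacements, with masses measured within a child:

- Replace $\rho_\pm$ by one example with features $(1,\mp1,-b/\eta)$ and mass $\alpha/\eta$.
- Replace $Q$ by two equally weighted examples with features $\pm2\sqrt{(1-e^{-h})/\eta}\,e_1$ and total mass $1-\alpha/\eta$.
- Replace the zero loss by a zero-feature example of mass $1-\alpha/\eta$.

As $\eta\to\infty$, the first $L$ iterates of the first two coordinates converge to those of (7). The displacement in the third coordinate tends to zero. Reflection in $y$ is still exact, so the two partitions differ only along $e_2$. They still agree at horizon one.

The target was an interior point, so for large $\eta$ it remains a convex combination of the perturbed responses. Using those coefficients as block masses proves (4).

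For large $\eta$, the features have norm at most two, each child has $\eta\nabla^2F_k\preceq(1+\alpha)I$, and its travel is at most $X+1\le B/22$. Lemma 1 gives $R=22$. □

## C Proofs of the observation bounds

We use Newton's remainder formula. If $p$ has degree below $n$ and agrees with $y$ at $0,\dots,n-1$, then for $t\ge n$,

$$y_t-p(t)=\sum_{j=n}^t\binom{t-j+n-1}{n-1}\Delta^ny_j,\qquad \|y_t-p(t)\|\le\binom tn\max_{n\le j\le t}\|\Delta^ny_j\|. \tag{12}$$

### C.1 Interpolation

**Lemma 4.** *Given $\Lambda\ge1$ and integers $n,L\ge1$, there is a piecewise polynomial interpolation operator $\mathcal I$ on $\{0,\dots,L\}$ that uses at most $C\Lambda n\log(2L)$ values. Its pieces have degree below $n$, and its absolute row sums are at most $2n$. Any sequence satisfying (3) at order $n$ obeys $\max_t\|(\mathcal Iy)_t-y_t\|\le De^{-n}$.*

*Proof.* Divide the range into consecutive windows $\{s,\dots,s+M\}$ with $M=\lfloor s/(30\Lambda)\rfloor$, truncating the last. There are $O(\Lambda\log(2L))$ windows. If a window has at most $n$ points, keep them all.

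Otherwise choose $n$ nodes by the exchange rule for barycentric spanners (Awerbuch & Kleinberg, 2008). Whenever a Lagrange polynomial exceeds two in modulus at a point of the window, move its node to that point. Each exchange doubles the modulus of the Vandermonde determinant, an integer between $1$ and $L^{n^2}$. The process stops after $O(n^2\log(2L))$ exchanges, with row sums at most $2n$. Each test takes time polynomial in $n$ and $\log L$, by isolating the critical points of the Lagrange polynomials.

By (12), some polynomial of degree below $n$ approximates $y$ on the window within

$$(eM/n)^nD(\Lambda n/s)^n\le D(e/30)^n.$$

The interpolation error is at most $1+2n$ times this, which is at most $De^{-n}$. □

Applying Lemma 4 to $y_t=P_t(w_0)-w_0$ proves the upper bound of Theorem 3.

### C.2 Extrapolation

Use the same sequence $y$. Suppose it is known within $De^{-u}$ at all horizons up to $T$, where $4\le u\le T/(50\Lambda)$. Set

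$$n=\lfloor u/4\rfloor,\qquad h=\lfloor T/(50\Lambda n)\rfloor\ge1.$$

For $T<t\le\min\{T+nh,L\}$, consider the $2n$ points $t-(2n-1)h,\dots,t-h,t$. All exceed $T/2$, and the first $n$ are at most $T$. Extrapolate polynomially from those $n$ points to $t$.

In Newton's form, the absolute coefficients sum to at most $\sum_{j<n}\binom{2n-1}j2^j\le9^n$. An $n$th difference with stride $h$ is a sum of $h^n$ unit-stride differences. By (3), it has norm at most $D(2\Lambda nh/T)^n\le D25^{-n}$. Using (12), the total error is at most

$$D\big[9^ne^{-4n}+(4/25)^n\big]\le De^{-n}.$$

One stage therefore extends the known range by a factor of at least $1+1/(100\Lambda)$, and replaces $u$ by $n\in[u/8,u]$.

Start from $T=r$ and $u=m/(50\Lambda)$. At most $J=\lceil200\Lambda\log(L/r)\rceil$ stages reach $L$. Since $r/L\le1/2$,

$$u_\star:=8^{-J}\frac m{50\Lambda}\ge m(r/L)^{CB}.$$

If $u_\star\ge4$, every stage is valid and the error is at most $De^{-u_\star}$. Otherwise predict zero displacement, with error at most $D\le e^4De^{-u_\star}$. This proves the upper bound of Theorem 4.

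### C.3 Lower bounds

Put $\nu=\pi B/(2C_0)\ge4$, so that $z^\nu$ maps the sector of Theorem 2 onto the right half-plane. If the two partitions admit the same logs, every predictor errs on one of them by at least half their separation. Since $D\le L/22$, this error at horizon $t$ is at least

$$3L^{-13}D\,|f(t)|. \tag{13}$$

For a set $S$ of horizons containing one, define

$$f_S(z)=\prod_{s\in S}\frac{z^\nu-s^\nu}{z^\nu+s^\nu}.$$

**Theorem 4.** If $m=r$, take $S=\{1,\dots,r\}$. The early logs then agree exactly, and $f_S(L)\ge\exp[-3r(r/L)^\nu]$.

If $m=\log(1/\varepsilon)$, take instead

$$f(z)=\frac{z-1}{z+1}\exp[-m(r/z)^\nu].$$

Then $|f(t)|\le\varepsilon$ for $t\le r$, so the partitions admit a common noisy transcript. Moreover $f(L)\ge\frac13\exp[-m(r/L)^\nu]$.

In both cases, (13) and $3(r/L)^\nu\le(r/L)^{\nu/2}$ give the stated bound. □

**Theorem 3.** Add horizon one to the logged set $S$. We may assume $|S|\le\sqrt L$.

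Each factor of $f_S$ contributes $\log\coth(\frac\nu2|\log(t/s)|)$ to $-\log|f_S(t)|$. Compare the term at an integer $t\ne s$ with the integral over the adjacent unit interval on the side nearer to $s$. This gives

$$\sum_{t\le L,\ t\notin S}\frac{-\log|f_S(t)|}t\le2|S|\int_{\mathbb R}\log\coth\frac{\nu|u|}2\,du\le\frac{C|S|}B.$$

Also $\sum_{t\le L,\,t\notin S}1/t\ge\log L-1-\log|S|\ge\frac14\log L$. Hence some unobserved $t$ has

$$|f_S(t)|\ge\exp\!\left[-\frac{C|S|}{B\log L}\right].$$

By (13), accuracy $\tau\le L^{-14}$ forces $C|S|/(B\log L)\ge\frac1{14}\log(1/\tau)$. For large $B_0$, removing the added horizon only changes the constant. □

### C.4 Proof of Corollary 1

The travel bound holds at all horizons. Lemma 2 and convexity give $F(w_t)-\min F\le5D^2/t$.

Take $L=\lfloor r^{1+1/(2CB)}\rfloor$, where $C\ge1$ is the constant in the exponent of Theorem 4. If $L<2r$, the point $\hat w=w_r$ suffices.

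Otherwise the noiseless predictor has $\|\hat w-w_L\|\le CDe^{-\sqrt r}$. By smoothness,

$$F(\hat w)-\min F\le2\big(F(w_L)-\min F\big)+\tfrac32\|\hat w-w_L\|^2\le CD^2/L.\qquad\square$$

## D Proof of the computation bound

Write $F=\bar F$, and set

$$\Gamma=5+\log L,\qquad n=\lceil C\ell\rceil,\qquad \delta=\frac1{32n\Gamma},\qquad \zeta=\frac{\tau}{7L^2}.$$

Choose the constant so that $3\cdot2^{-n}+4\Gamma Le^{-n}\le\zeta$.

### D.1 One block

At a point $w$, define $g,H,A,N,\mathcal V$ and $x_t$ as in Lemma 3. Suppose $2\le M\le L$, and that $D_0=M\|g\|$ satisfies $RD_0\le\delta$. We compute $x_M$ within $\zeta D_0$.

Gradient norms do not increase along the run, so $\|x_t\|\le D_0$. Theorem 1 thus applies to this block with $B=1$, and its $\Lambda$ is an absolute constant. Since

$$N(x_t)=(I-H)x_t-x_{t+1}-g,$$

the sequence $N(x_t)$ satisfies (3) with amplitude $2D_0$. Let $\mathcal I$ be the operator of Lemma 4 on $\{0,\dots,M-1\}$. It interpolates this sequence within $2D_0e^{-n}$.

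The algorithm performs $n$ iterations of

$$x^{(0)}=0,\qquad x^{(j+1)}=\mathcal V\big(-g-\mathcal IN(x^{(j)})\big). \tag{14}$$

Each iteration needs one round of $O(\ell^2)$ gradients, taken at the interpolation nodes.

Measure the error by $e_j=\sqrt M\max_t\|x_t^{(j)}-x_t\|_A$, which dominates the Euclidean error. We use three estimates.

*The linear solve.* For $h\in[0,3/2]$ we have $h|1-h|^i\le1/(i+1)+\frac32\,2^{-i}$. Hence $\sum_{i<M}\|A(I-H)^i\|\le\Gamma$, and

$$\max_t\|(\mathcal Vf)_t\|_A\le\Gamma\max_t\|f_t\|_{A^{-1}}.$$

*The nonlinear term.* For $\|z\|\le4D_0$, summing the Taylor series in (1) gives

$$|u^\top(\nabla^2F(w+z)-H)v|\le8\delta\,\|u\|_w\|v\|_w.$$

On this ball, $N$ is therefore $8\delta$-Lipschitz from $\|\cdot\|_A$ to $\|\cdot\|_{A^{-1}}$, and $\nabla^2F(w+z)\succeq H/2$.

*The initial error.* The last inequality gives

$$x_t^\top Hx_t\le2\langle\nabla F(w+x_t)-g,\ x_t\rangle\le4\|g\|D_0,$$

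so $e_0\le3D_0$.

While $e_j\le3D_0$, the iterate stays in the ball of radius $4D_0$, and

$$e_{j+1}\le\Gamma\big(16n\delta\,e_j+2MD_0e^{-n}\big)\le\tfrac12e_j+2\Gamma Le^{-n}D_0.$$

This preserves $e_j\le3D_0$ and yields $e_n\le\zeta D_0$.

On each interpolation window, the forcing in (14) is a polynomial of degree below $n$. The recursion is then linear with constant coefficients in $(x_t,1,t,\dots,t^{n-1})$. Repeated squaring evaluates it at the nodes and window boundaries in $\operatorname{poly}(d,\ell)$ operations.

### D.2 Joining the blocks

Suppose the current point $w$ approximates $w_s$. Compute $g=\nabla F(w)$ and choose

$$M=\min\Big\{L-s,\ \max\Big\{1,\Big\lfloor\frac\delta{R\|g\|}\Big\rfloor\Big\}\Big\},$$

with $M=L-s$ if $R\|g\|=0$. If $M=1$, take an exact gradient step. Otherwise use Appendix D.1.

Because $G_F$ is nonexpansive, the errors of successive blocks add. While their sum is at most $D/L$, Lemma 2 gives

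$$\|g\|\le\frac{5D}{s+1}+\frac{3D}{2L}\le\frac{7D}{s+1}.$$

A block then contributes error at most $7\zeta MD$. By induction, the total never exceeds $7\zeta LD=\tau D/L$.

Every block except the last has $M\ge\delta(s+1)/(14B)$. The number of blocks is therefore $O(B\delta^{-1}\log L)=O(B\ell^3)$. Each uses at most one Hessian, $O(\ell)$ rounds and $O(\ell^3)$ gradients. This proves Theorem 5. □
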